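# An Elementary Proof of the Generalized Envelope Theorem for Lipschitz Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the bounds of Morand, Reffett and Tarafdar on the Dini derivatives of the value function of a finite-dimensional Lipschitz program. The assumptions are theirs: Clarke's compactness hypothesis, and a generalized Mangasarian–Fromovitz condition at every optimal solution. Partial gradients are understood, as in their proof, to be projections of the joint Clarke gradient. The argument consists of one separation of convex sets and one polygonal path, and uses no multiplier rule, variational principle, or implicit function theorem. It also yields the existence of multipliers and the Lipschitz property of the value function. We then show that the bounds remain true if gradients in the choice variable are computed with the parameter held fixed, but can fail if gradients in the parameter are computed with the choice held fixed.

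**Keywords** Envelope theorem · Lipschitz program · Dini derivative · Generalized Jacobian · Euler polygon

## 1 Introduction

Envelope theorems express the response of an optimal value to a change in a parameter in terms of the Lagrangian. When solutions or multipliers are not unique, or when the primitives have kinks, the value function need not be differentiable. The familiar equality is then replaced by two inequalities for its Dini derivatives.

For smooth programs, such inequalities were obtained by Lempio and Maurer [1] and by Gauvin and Dubeau [2]; see also Bonnans and Shapiro [3] (Theorem 4.26) and Bai and Ye [4]. Auslender [5], Rockafellar [6] and Clarke [7] treated Lipschitz data. The last two authors first describe the generalized subgradients of a value function that is only known to be semicontinuous, and then pass from subgradients to directional bounds. More recently, Bai and Ye [8] and Mao and Ye [9] have estimated directional subdifferentials of value functions in more general settings, by means of the calculus of limiting normal cones.

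The central result of Morand, Reffett and Tarafdar [10], their Theorem 3.1, states the two inequalities for programs in which the objective and all constraints are Lipschitz in both the choice and the parameter. Their proof moves the parameter to the right-hand side of an additional constraint. It then invokes Clarke's multiplier rule and the sensitivity theory of [7] (Sect. 6.5), which is where the work lies.

This paper gives a direct proof based on one observation. If every multiplier predicts that the value grows faster than $c$ in a direction $x$, then every nearby linearization of the program has a feasible direction that gains at rate $c$, and it suffices to follow these directions in small steps. Starting from an optimal solution gives the lower bound. Starting from a solution of the perturbed program and moving back gives the upper bound. The only tools beyond calculus and compactness are the separation of convex sets and the smoothing of a Lipschitz map by convolution. Neither the existence of multipliers nor the continuity of the value function has to be known in advance.

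The ingredients have well-known antecedents. Linearizing, dualizing, and comparing two programs in both directions is the classical plan in the smooth case [1, 3], where feasibility is restored by a separate stability theorem. Replacing a Lipschitz map by smooth maps with Jacobians near a given compact set is Warga's idea [11], and Pourciau [12] derived multiplier rules from the matrices of a generalized Jacobian. Euler polygons are a standard way to construct trajectories along which a function is monotone (see [13], Chapter 4). Our contribution is to combine these ideas so that one polygon takes care of the objective, the inequalities and the equalities together. The fixed point argument of Sect. 4.2 is in the spirit of Halkin's proof of the multiplier rule [14].

Section 2 sets out the assumptions, and Sect. 3 proves the theorem. In Sect. 4 we deduce that the value function is Lipschitz, and we settle a question of notation. The partial gradients $\partial_a$ and $\partial_s$ are not defined in [10], whose proof obtains them by splitting a joint gradient into two blocks, and we adopt that meaning. If $\partial_s$ is instead computed with the choice held fixed, the theorem is false (Example 4.1). For $\partial_a$, both meanings are admissible (Proposition 4.2).

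## 2 Lipschitz Programs

Let $A\subset\mathbb R^n$ and $S\subset\mathbb R^m$ be open, and let $f$, $g$ and $h$ be locally Lipschitz maps from $A\times S$ to $\mathbb R$, $\mathbb R^p$ and $\mathbb R^q$, respectively. For $u\in S$, consider:

$$V(u)=\sup_{a\in D(u)}f(a,u),\qquad D(u)=\{a\in A:\ g(a,u)\le 0,\ h(a,u)=0\},\tag{1}$$

with $\sup\emptyset=-\infty$. The set of maximizers is $A^*(u)$, and the Lagrangian is $L=f-\lambda g-\mu h$. A parameter $s\in S$ is fixed throughout. The Dini derivatives $D^+V(s;x)$ and $D_+V(s;x)$ are the upper and lower limits of $(V(s+tx)-V(s))/t$ as $t\downarrow0$.

We write $\partial\Phi$ for Clarke's generalized Jacobian of a map $\Phi$; its definition and the properties (A1)–(A3) used below are in Appendix A. A matrix $M$ with $n+m$ columns is split as $(M_a,M_s)$, so that $M(d,x)=M_ad+M_sx$, and:

$$\partial_a\Phi=\{M_a:\ M\in\partial\Phi\},\qquad \partial_s\Phi=\{M_s:\ M\in\partial\Phi\}.$$

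### 2.1 Multipliers and the Constraint Qualification

Given $a^*\in A^*(s)$, let $\bar g$ be the vector of the $\bar p$ components of $g$ that vanish at $(a^*,s)$.

**Definition 2.1** The *multiplier set* $K(a^*,s)$ consists of the pairs $(\lambda,\mu)\in\mathbb R^p_+\times\mathbb R^q$ such that $0\in\partial_aL(a^*,s,\lambda,\mu)$ and $\lambda_ig_i(a^*,s)=0$ for all $i$.

The constraint qualification used in [10] goes back to Hiriart-Urruty [15].

**Definition 2.2** The *generalized Mangasarian–Fromovitz constraint qualification* (GMFCQ) holds at $a^*$ if every matrix in $\partial_ah(a^*,s)$ has rank $q$, and some $y\in\mathbb R^n$ satisfies:

$$\gamma y<0\ \text{ (componentwise)}\quad\text{and}\quad\upsilon y=0\qquad\text{for all }(\gamma,\upsilon)\in\partial_a(\bar g,h)(a^*,s).$$

It is convenient to treat the objective and the constraints as a single map, so we set:

$$F=(f,-\bar g,-h),\qquad Q=\mathbb R_+\times\mathbb R_+^{\bar p}\times\{0\}^q,\qquad e=(1,0,\dots,0).$$

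The row vectors that are nonnegative on the closed convex cone $Q$ form the set $W=\{w=(\alpha,\lambda,\mu):\alpha\ge0,\ \lambda\ge0\}$. For a set $J$ of matrices of the same size as $\nabla F$, define:

$$\Theta(J)=\{wM_s:\ M\in J,\ w=(1,\lambda,\mu)\in W,\ wM_a=0\}.$$

We abbreviate $\Theta(\partial F(a^*,s))$ to $\Theta(a^*)$.

**Lemma 2.1** *Let $J=\partial F(a^*,s)$. Every $\theta\in\Theta(J)$ belongs to $\partial_sL(a^*,s,\lambda,\mu)$ for some $(\lambda,\mu)\in K(a^*,s)$. If the GMFCQ holds at $a^*$, then:*

$$M\in J,\quad w=(\alpha,\lambda,\mu)\in W\setminus\{0\},\quad wM_a=0\quad\Longrightarrow\quad\alpha>0.\tag{2}$$

*Proof* If $w=(1,\lambda,\mu)$ and the inactive constraints receive zero multipliers, then $wF=L$. Hence $wM\in\partial L$ by (A1), which gives the first claim.

For the second, (A1) shows that the constraint rows of $-M_a$ form an element $(\gamma,\upsilon)$ of $\partial_a(\bar g,h)$, with $\upsilon\in\partial_ah$. If $\alpha=0$, then $\lambda\gamma+\mu\upsilon=0$. Multiplying by $y$ gives $\lambda=0$, and the rank condition then gives $\mu=0$. □

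### 2.2 Clarke's Hypothesis

The other assumption of [10], taken from Clarke [7] (Hypothesis 6.5.1), prevents optimal solutions from escaping as the parameter moves.

**Criterion 2.1** *The value $V(s)$ is finite and, for some compact $\Lambda\subset A$ and some $\varepsilon_0>0$, the set $A^*(u)$ meets $\Lambda$ whenever $|u-s|<\varepsilon_0$ and $V(u)\ge V(s)-\varepsilon_0$.*

Taking $u=s$ shows that $A^*(s)$ is then nonempty.

## 3 The Generalized Envelope Theorem

We first solve the linearized programs, then follow their solutions, and finally read off the two bounds. Neither of the next two lemmas assumes that the set $\Theta$ is nonempty.

### 3.1 Linearized Programs

Denote by $J_k$ the set of matrices at Euclidean distance at most $1/k$ from $J$. It is compact and convex whenever $J$ is.

**Lemma 3.1** *Let $J$ be a nonempty compact set satisfying (2), and let $x\in\mathbb R^m$ and $c\in\mathbb R$ be such that $c<\theta\cdot x$ for all $\theta\in\Theta(J)$. Then there is an integer $k\ge1$ such that, whenever $M\in J_k$ and $|x'-x|\le1/k$, the following system has a solution $d$:*

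$$M(d,x')-ce\in Q,\qquad|d|\le k.\tag{3}$$

*Proof* Otherwise, for each $k$ there are $M^k\in J_k$ and $x^k$ with $|x^k-x|\le1/k$ such that the convex set $\{M^k(d,x^k)-ce:|d|\le k\}$ misses $Q$. By separation (Appendix B), some unit vector $w^k=(\alpha^k,\lambda^k,\mu^k)\in W$ is nonpositive on this set. Maximizing over $d$ gives:

$$k\,|w^kM^k_a|+w^kM^k_sx^k\le c\,\alpha^k.$$

Along a subsequence, $M^k\to M\in J$ and $w^k\to w=(\alpha,\lambda,\mu)\in W\setminus\{0\}$. Dividing the inequality by $k$ gives $wM_a=0$ in the limit, and dropping its first term gives $wM_sx\le c\alpha$. By (2), $\alpha>0$. Thus $\theta=wM_s/\alpha$ lies in $\Theta(J)$ and satisfies $\theta\cdot x\le c$, a contradiction. □

### 3.2 Moving a Feasible Point

**Lemma 3.2** *Let the GMFCQ hold at $a^*\in A^*(s)$, and let $c<\theta\cdot x$ for all $\theta\in\Theta(a^*)$. Then:*

$$V(u+tx')\ge f(a,u)+ct\tag{4}$$

*whenever $a\in D(u)$, $t>0$, and $(a,u,t,x')$ is close enough to $(a^*,s,0,x)$.*

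*Proof* Take $k$ from Lemma 3.1 with $J=\partial F(a^*,s)$. By (A2), there is a closed ball $B\subset A\times S$ centered at $(a^*,s)$ on which $F$ is a uniform limit of $C^1$ maps with Jacobians in $J_k$. Shrink $B$ so that the constraints inactive at $(a^*,s)$ are negative on it. Put $z=(a,u)$, and let $(a,u,t,x')$ be so close to $(a^*,s,0,x)$ that $|x'-x|\le1/k$ and that $z+\tau(d,x')\in B$ for all $0\le\tau\le t$ and $|d|\le k$.

It suffices to find, for $\Phi=F$, a solution $d$ of:

$$\Phi\big(z+t(d,x')\big)-\Phi(z)-cte\in Q,\qquad|d|\le k.\tag{5}$$

Indeed, (5) then says that $f$ rises by at least $ct$, that $\bar g$ does not rise, and that $h$ does not change. Hence $a+td\in D(u+tx')$, and (4) follows.

First let $\Phi$ be $C^1$, with $\nabla\Phi\in J_k$ on $B$. Given an integer $N$, define:

$$z_0=z,\qquad z_{i+1}=z_i+\frac tN(d_i,x')\qquad(0\le i<N),$$

where $d_i$ solves (3) for $M=\nabla\Phi(z_i)$. These points stay in $B$, since $z_i=z+(it/N)(\bar d_i,x')$, where $\bar d_i$ is the average of $d_0,\dots,d_{i-1}$. Because $\nabla\Phi$ is uniformly continuous on $B$, linearizing a step causes an error $o(1/N)$, uniformly in $i$. Summing over the steps gives:

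$$\Phi\big(z+t(\bar d_N,x')\big)-\Phi(z)-cte=\frac tN\sum_{i=0}^{N-1}\big[\nabla\Phi(z_i)(d_i,x')-ce\big]+o(1)$$

as $N\to\infty$. Each bracket lies in the closed convex cone $Q$, so any limit point of the bounded sequence $(\bar d_N)$ solves (5).

Now let such maps $\Phi$ converge uniformly to $F$ on $B$. Any limit point of the corresponding solutions solves (5) for $F$. □

### 3.3 The Stability Bounds

**Theorem 3.1** *Assume Criterion 2.1 and the GMFCQ at every point of $A^*(s)$, and let $x\in\mathbb R^m$. For every $a^*\in A^*(s)$, the sets $\Theta(a^*)$ and $K(a^*,s)$ are nonempty and:*

$$D_+V(s;x)\ \ge\ \inf_{\theta\in\Theta(a^*)}\theta\cdot x\ \ge\ \inf_{(\lambda,\mu)\in K(a^*,s)}\ \min_{\theta\in\partial_sL(a^*,s,\lambda,\mu)}\theta\cdot x.\tag{6}$$

*For at least one $a^*\in A^*(s)$:*

$$D^+V(s;x)\ \le\ \sup_{\theta\in\Theta(a^*)}\theta\cdot x\ \le\ \sup_{(\lambda,\mu)\in K(a^*,s)}\ \max_{\theta\in\partial_sL(a^*,s,\lambda,\mu)}\theta\cdot x.\tag{7}$$

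*Proof* By Lemma 2.1, only the claims about $\Theta(a^*)$ need proof.

*Step 1: The lower bound.* Apply Lemma 3.2 with $(a,u)=(a^*,s)$ and $x'=x$. For every $c<\inf_{\Theta(a^*)}\theta\cdot x$, it gives $V(s+tx)\ge V(s)+ct$ for small $t>0$, which proves (6). If $\Theta(a^*)$ were empty, we could use $(0,1)$ in place of $(x,c)$ and obtain $V(s)\ge V(s)+t$, which is impossible.

*Step 2: Convergence of solutions.* Lemma 3.2 always applies with $(0,-1)$ in place of $(x,c)$. At any point of $A^*(s)$, it provides $\delta>0$ such that $V(s+tx')\ge V(s)-t$ for $0<t<\delta$ and $|x'|<\delta$. Thus $V$ is lower semicontinuous at $s$. By Criterion 2.1, $A^*(u)$ meets $\Lambda$ for all $u$ near $s$; in particular, $V$ is finite there.

Given $u_j\to s$, we may therefore pass to a subsequence and choose $a_j\in A^*(u_j)$ converging to some $a^*\in\Lambda$. By continuity, $a^*\in D(s)$ and $f(a^*,s)=\lim V(u_j)\ge V(s)$. Hence $a^*\in A^*(s)$.

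*Step 3: The upper bound.* Choose $t_j\downarrow0$ along which the difference quotients tend to $D^+V(s;x)$. Put $u_j=s+t_jx$, and take $a_j\to a^*$ as in Step 2. If $c>\sup_{\Theta(a^*)}\theta\cdot x$, then Lemma 3.2 applies with $(-x,-c)$ in place of $(x,c)$. For large $j$, it gives:

$$V(u_j-t_jx)\ge f(a_j,u_j)-ct_j=V(u_j)-ct_j.\tag{8}$$

Since $u_j-t_jx=s$, we obtain $D^+V(s;x)\le c$, which proves (7). □

The outer inequalities in (6) and (7) give Theorem 3.1 of [10] upon maximizing over $a^*\in A^*(s)$. Our formulation does not require those maxima to be attained.

**Application** Suppose in addition that the derivatives of $f$, $g$ and $h$ in the parameter exist and are jointly continuous, so that $\partial_sL=\{\nabla_sL\}$. If each $K(a^*,s)$ is a single point $(\lambda_{a^*},\mu_{a^*})$, the two bounds meet, and:

$$V'(s;x)=\max_{a^*\in A^*(s)}\nabla_sL(a^*,s,\lambda_{a^*},\mu_{a^*})\cdot x.$$

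## 4 Applications and Extensions

### 4.1 Lipschitz Value Functions

In [10] (Theorem 2.1), the Lipschitz property of $V$ and an estimate of its gradient are quoted from Clarke. Both follow from Lemma 3.2.

**Proposition 4.1** *Under the assumptions of Theorem 3.1, $V$ is Lipschitz near $s$ and:*

$$\partial V(s)\subset\operatorname{cl\,conv}\bigcup_{a^*\in A^*(s)}\Theta(a^*).$$

*Proof* If $V$ is not Lipschitz near $s$, then for all large $j$ there are distinct $u_j,v_j$ within $j^{-2}$ of $s$ such that:

$$V(u_j)-V(v_j)>t_j:=j\,|u_j-v_j|.$$

Both $t_j$ and $x_j=(v_j-u_j)/t_j$ tend to $0$. Take $a_j\to a^*$ as in Step 2, and apply Lemma 3.2 at $(a_j,u_j,t_j,x_j)$ with $(x,c)=(0,-1)$. This gives $V(v_j)\ge V(u_j)-t_j$ for large $j$, a contradiction.

Next, fix $x$. By the definition of $\partial V(s)$, each of its elements $\xi$ satisfies:

$$\xi\cdot x\le\limsup_{u\to s,\ t\downarrow0}\frac{V(u)-V(u-tx)}{t}.$$

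Choose $(u_j,t_j)$ realizing this upper limit. The derivation of (8) applies unchanged, and bounds the limit by $\sup_{\Theta(a^*)}\theta\cdot x$ for some $a^*\in A^*(s)$. As $x$ is arbitrary, the inclusion follows by separation. □

### 4.2 Other Conventions for Partial Gradients

A partial Clarke gradient can also be defined by holding the other variable fixed. Write $\hat\partial_a\Phi(a^*,s)$ for the generalized Jacobian of $\Phi(\cdot,s)$ at $a^*$, and define $\hat\partial_s$ in the same way. Theorem 3.1 is false with $\hat\partial_s$ in place of $\partial_s$, whichever meaning is given to $\partial_a$.

**Example 4.1** Let $A=S=\mathbb R$, $s=0$ and $f(a,u)=|u|-|a-u|$, with no constraints. Then $A^*(u)=\{u\}$ and $V(u)=|u|$, so all the assumptions hold and $D^+V(0;1)=1$. However, $f(0,\cdot)$ vanishes identically, so $\hat\partial_sf(0,0)=\{0\}$ and the upper bound would read $1\le0$. In contrast, $\Theta(0)=[-1,1]$, and the first inequality in (7) is an equality.

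For the choice variable, either convention may be used. Since $\hat\partial_aF(a^*,s)$ says nothing about derivatives at nearby parameters, we replace the polygon by a fixed point.

**Proposition 4.2** *Replace $\partial_a$ by $\hat\partial_a$ in Definitions 2.1 and 2.2, and $\Theta(a^*)$ by $\Theta(J)$, where $J=\hat\partial_aF(a^*,s)\times\partial_sF(a^*,s)$. Then Theorem 3.1 remains true.*

*Proof* The set $J$ is compact and convex. Lemma 2.1 holds for it with the same proof, applying (A1) to $F(\cdot,s)$ for the first block and to $F$ for the second. The proof of Theorem 3.1 uses Lemma 3.2 only when $u=s$ or $u+tx'=s$. It therefore suffices to solve (5) for $\Phi=F$ in these two cases, with $k$ given by Lemma 3.1.

Let $b,b'$ be near $a^*$ and $v$ near $s$. Applying (A3) with $\varepsilon=1/(2k)$ to $F(\cdot,s)$ and to $F$, we obtain $M\in J_k$ such that:

$$F(b,v)-F(b',s)=[F(b,s)-F(b',s)]+[F(b,v)-F(b,s)]=M_a(b-b')+M_s(v-s).$$

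Put $z=(a,u)$, and let $(a,u,t,x')$ be close enough to $(a^*,s,0,x)$. In either case, the last identity shows that the set:

$$\mathcal M(d)=\big\{M\in J_k:\ F\big(z+t(d,x')\big)-F(z)=tM(d,x')\big\}$$

is nonempty for all $|d|\le k$. The set $\mathcal D(M)$ of solutions of (3) is nonempty for all $M\in J_k$. The correspondence $(d,M)\mapsto\mathcal D(M)\times\mathcal M(d)$ maps the compact convex set $\{|d|\le k\}\times J_k$ to itself, and has convex values and a closed graph. By Kakutani's theorem it has a fixed point $(d,M)$. Multiplying (3) by $t$ shows that this $d$ solves (5). □

If the derivatives of the primitives in the parameter exist and are jointly continuous, then $\hat\partial_sL=\partial_sL$. In that case, either convention may be used for $\partial_s$ as well.

## 5 Conclusions

Under Clarke's hypothesis and the GMFCQ, the single comparison (4) accounts for the envelope bounds of [10] and for the results on which they were built. Read forward it gives the lower bound, and read backward it gives the upper bound. In the zero direction it gives the existence of multipliers (with $c=1$) and the Lipschitz property of the value function (with $c=-1$). The argument relies on compactness in finite dimensions, and we make no claim about infinite-dimensional programs.

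## Appendices

Appendix A collects the facts about Lipschitz maps used above, and Appendix B states the two classical theorems on convex sets.

### Appendix A. Properties of Lipschitz Maps

A map $\Phi$ between Euclidean spaces that is Lipschitz near $z$ is differentiable almost everywhere near $z$, and $\nabla\Phi$ is its weak derivative (Rademacher's theorem; see [16]). The *generalized Jacobian* $\partial\Phi(z)$ is the convex hull of all limits of $\nabla\Phi(z_j)$, where $z_j\to z$ along points of differentiability. It is nonempty, compact and convex. For real-valued $\Phi$ it is the Clarke gradient.

**(A1)** *If $P$ is a matrix and $M\in\partial\Phi(z)$, then $PM\in\partial(P\Phi)(z)$.*

Indeed, $\nabla(P\Phi)=P\nabla\Phi$ wherever $\Phi$ is differentiable, and it remains to take limits and convex combinations.

**(A2)** *Given $\varepsilon>0$, on every small enough closed ball $B$ centered at $z$, the map $\Phi$ is a uniform limit of $C^1$ maps whose Jacobians are at distance at most $\varepsilon$ from $\partial\Phi(z)$.*

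Let $C$ be the compact convex set of matrices at distance at most $\varepsilon$ from $\partial\Phi(z)$. On some neighborhood of $z$, we have $\nabla\Phi\in C$ wherever the derivative exists. Otherwise, a bounded sequence of Jacobians at points tending to $z$ would have a limit point outside $\partial\Phi(z)$. Let $B$ lie in the interior of this neighborhood, and let $\rho_\eta$ be a smooth probability density supported within distance $\eta$ of the origin. The smooth maps $\Phi*\rho_\eta$ converge to $\Phi$ uniformly on $B$ as $\eta\downarrow0$. For small $\eta$, their Jacobians $(\nabla\Phi)*\rho_\eta$ on $B$ are averages of elements of $C$, and so lie in $C$.

**(A3)** *With $B$ and $C$ as above, for all $z',z''\in B$ there is $M\in C$ such that $\Phi(z'')-\Phi(z')=M(z''-z')$.*

For a smooth approximation, take $M$ to be the average of its Jacobian along the segment. Then pass to the limit, using the compactness of $C$.

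### Appendix B. Convex Sets and Correspondences

**Separation** ([17], Sect. 11). If $X$ and $Q$ are disjoint nonempty convex subsets of a Euclidean space, some unit vector $w$ satisfies $\sup_{\xi\in X}w\xi\le\inf_{\xi\in Q}w\xi$. When $Q$ is a cone containing the origin, the infimum must be $0$, so $w$ is nonnegative on $Q$ and nonpositive on $X$. Moreover, a closed convex set is the intersection of the closed half-spaces containing it.

**Kakutani's theorem** ([18]; used only in Proposition 4.2). A correspondence from a nonempty compact convex subset of a Euclidean space to itself, with a closed graph and nonempty convex values, has a fixed point.
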